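# A sharp uniform-error theorem for shallow networks trained with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case uniform error of wide two-layer ReLU networks trained with weight decay. The inputs are uniform on the sphere of dimension $d\ge2$, and the target has Hölder smoothness $s\in[1,(d+3)/2)$. We show that the error of the global minimizers is $\lambda^{(2s-d)/(2s+d+2)}$ up to logarithmic factors, where $\lambda$ is the weight-decay parameter. This holds over a range of $\lambda$ that contains the optimal tuning for the mean-square error. The threshold for uniform convergence is therefore $s=d/2$. In particular, for $d\geq3$, the error is unbounded on some Lipschitz targets, and it blows up inside a region where the target is identically zero. We also show that no deterministic choice of $\lambda$ attains the minimax rate in the uniform norm. Both bounds follow from an energy inequality, which says that weight decay acts locally in the space of neurons.

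## 1. Introduction

In nonparametric regression, one observes $Y_i=f_0(X_i)+\varepsilon_i$ for $i=1,\dots,n$ and wishes to recover $f_0$. A standard way to do so is to fit a network
$$f(x)=c\cdot x+\sum_{j=1}^W a_j\,(w_j\cdot x)_+$$
by solving
$$\min_{c,(a_j),(w_j)}\ \frac1{2n}\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\frac\lambda2\sum_{j=1}^W\big(a_j^2+|w_j|^2\big).\tag{1}$$

The average error of this estimator is well understood. An average, however, says little about an individual prediction. For a target with $s$ derivatives in dimension $d$, classical local smoothers have uniform error of order $(\log n/n)^{s/(2s+d)}$, which is minimax (Stone, 1982). Their accuracy at a point also depends only on the target near that point. We ask whether (1) shares these two properties. Two lines of work suggest that it might.

### 1.1 Univariate splines

In one dimension, weight decay penalizes the total variation of the derivative (Savarese et al., 2019). The trained network is then essentially a locally adaptive regression spline (Mammen and van de Geer, 1997).

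Pointwise guarantees are known for several related estimators. These include total-variation denoising (Zhang and Chatterjee, 2023; Chatterjee, 2024) and Lipschitz-constrained least squares (Schmidt-Hieber and Zamolodtchikov, 2024). Pointwise formulas also exist for total-variation denoising on graphs (Chatterjee and Ghoshal, 2026). In all these cases, the regularizer is local in the input.

### 1.2 Shallow networks

In higher dimensions, weight decay amounts to a total-variation penalty on a measure over neurons (Neyshabur et al., 2015; Bach, 2017; Ongie et al., 2020). The resulting estimator is nearly minimax in mean square over the unit ball of this penalty (Parhi and Nowak, 2023). It is also nearly minimax over Hölder balls with $s<(d+3)/2$ (Yang and Zhou, 2024). Mean-square bounds over classes of inhomogeneous smoothness are the basis for calling weight-decayed networks locally adaptive (Parhi and Nowak, 2023; Zhang and Wang, 2023).

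Much less is known about the uniform norm. Imaizumi (2023) obtains uniform rates for deep networks by changing the training objective. For (1), one can interpolate between the mean-square error and the Lipschitz bound supplied by the penalty. This gives uniform convergence when $s>d(d+3)/(2d+4)$. To our knowledge, it has remained open whether (1) attains the minimax uniform rate, and even whether it converges uniformly for Lipschitz targets.

### 1.3 Road map

We answer both questions in the negative and find the exact exponent (Theorem 5). As an example, take $d=3$, Lipschitz targets and $\lambda=n^{-4/5}$. The root-mean-square error is $n^{-1/5+o(1)}$, which is optimal. The worst-case uniform error is $n^{4/35+o(1)}$, which diverges.

Section 2 states the supporting lemmas and derives the theorem from them. Section 3 deduces divergence for a single fixed target and shows that retuning $\lambda$ cannot restore the minimax rate. The longer proofs are in the appendices.

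## 2. From weight decay to spurious spikes

### 2.1 Choice of model

Let $d\ge2$, and let $P$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$. The $X_i\sim P$ and the $\varepsilon_i\sim N(0,\sigma^2)$ are independent, with $0\le\sigma\le1$. We write $P_n$ for the empirical mean, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. The width satisfies $W>n$. Throughout,
$$k=\frac{d+3}2,\qquad 1\le s<k .$$

Since $u_+=(u+|u|)/2$, a network is a linear function plus an even function. We therefore take as targets the set $\mathcal C^s$ of even functions of Hölder norm $\|f\|_{C^s}\le1$. For integer $s$, this norm controls the Lipschitz constant of the derivatives of order $s-1$. Unless stated otherwise, positive constants depend only on $s$ and $d$.

For an even signed measure $\mu$ on $\mathbb S$, with total variation $\|\mu\|_{\mathcal M}$, define
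$$T\mu(x)=\tfrac12\int|w\cdot x|\,d\mu(w).$$
We identify a function $m$ with the measure $m\,dP$. Then $T$ is self-adjoint and annihilates odd functions. It maps the even part of $L_2$ isomorphically onto the even part of the Sobolev space $H^k$ (Appendix A), and $T^{-1}$ denotes the inverse of this map.

**Lemma 1 (Optimality conditions).** *Every global minimizer of (1) has the form $\hat f(x)=\hat c\cdot x+T\hat\mu(x)$, where $(\hat c,\hat\mu)$ minimizes*
$$\tfrac12P_n\big(Y-c\cdot X-T\mu(X)\big)^2+\lambda\|\mu\|_{\mathcal M}\tag{2}$$
*over all vectors $c$ and even measures $\mu$. The function $\hat v(w)=\frac12P_n\big[(Y-\hat f(X))\,|w\cdot X|\big]$ satisfies*
$$|\hat v|\le\lambda,\qquad \hat v\,d\hat\mu=\lambda\,d|\hat\mu| .\tag{3}$$

*Proof.* Since $(a^2+|w|^2)/2\ge|a||w|$, every network yields a pair $(c,\mu)$ of no larger cost.

For the converse, we freeze the values at the data, as in the representer theorems of Unser (2019) and Parhi and Nowak (2021). By Carathéodory's theorem, the vector $(T\mu(X_i))_{i\le n}$ is reproduced by a measure of no larger norm that is carried by at most $n+1$ antipodal pairs. Up to a linear term, each pair is one neuron with $|a|=|w|$. The two minima therefore agree. Finally, (3) is the subgradient condition for (2). ∎

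### 2.2 Supporting results

The neurons whose kink passes near an input $x$ form a band around the equator $\{w:w\cdot x=0\}$. Our first tool controls the solution inside such a band. For $x\in\mathbb S$ and $L\ge1$, set
$$b(w)=w\cdot x,\qquad \eta=\frac1{1+L^2b^2},\qquad [\varphi]=\|\varphi\|_{H^k}+L\|\varphi\|_{H^{k-1}}+L\|b\varphi\|_{H^k}.$$
Since $b$ has a bounded density under $P$, we have $\|\eta\|^2\le\int\eta\,dP\le C/L$.

**Lemma 2 (Locality in the space of neurons).** *Let $\mu$ be an even measure, and let $q\in H^k$ be real and even with $\|q\|_\infty\le3\lambda$. Put $z=T\mu+T^{-1}q$. Then there is a number $Q\ge0$ such that*
$$\int\eta q\,d\mu+Q^2\le C\big(\|z\|^2+\lambda^2L^{d+2}\big)\tag{4}$$
*and, for every even $\varphi\in H^k$,*
$$\Big|\int\varphi\,d\mu\Big|\le C[\varphi]\,\big(\|z\|+Q\big).\tag{5}$$

The proof is in Appendix B.

Two length scales govern the problem:
$$h=\lambda^{1/(s+k)},\qquad t=\lambda^{2/(2s+d+2)}=h^{1+1/(2s+d+2)} .$$
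The first is the effective bandwidth for the mean-square error. The second will be the width of the spike. We shall use the relations
$$t^{2s}=\lambda^2t^{-d-2}=\lambda\,t^{s-k+1/2},\qquad t^{s-d/2}\ge t^{s-1}\ge h^{s-1/2}.\tag{6}$$

**Lemma 3 (Reduction to a deterministic equation).** *For every sufficiently small $\delta>0$, there are $\kappa,\lambda_0>0$ with the following property. Let $f_0\in\mathcal C^s$ and*
$$n^{-(s+k)/(2s+d-\delta)}\le\lambda\le\lambda_0 .\tag{7}$$
*With probability at least $1-\lambda^\kappa$, every minimizer satisfies $\|\hat f-f_0\|\le h^{s-(d+3)\delta}$ and*
$$\hat v=T\big(f_0-T\hat\mu+Tm+z\big)+U,\tag{8}$$
*where the even functions $m,z,U$ obey*
$$\|m\|\le\lambda^\kappa t^{s-k},\qquad\|z\|\le\lambda^\kappa t^s,\tag{9}$$
$$\|U\|_\infty\le\lambda^{1+\kappa},\qquad\|Tm\|_\infty+|\hat c|\le t^{s-1}.\tag{10}$$

The proof is in Appendix C. For large $n$, the range (7) contains
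$$\lambda_{\rm opt}=n^{-(s+k)/(2s+d)},$$
at which the lemma gives the optimal $L_2$ error $n^{-s/(2s+d)+o(1)}$. From now on we fix one such $\delta<1$. We also decrease $\kappa$, if necessary, so that $\lambda^\kappa t^{s-k}\to\infty$ as $\lambda\to0$.

The last ingredient is the unfavorable target. It is a sum of thin ridges that all point at the pole $x_0=(0,\dots,0,1)$ but are erased before they reach it. Given $\beta\ge2$, let
$$\rho=\big(\lambda\log^2(1/\lambda)\big)^{2/(2s+d+2)},\qquad \mathcal E=\beta^{-2}\lambda^2\rho^{-d-2}.$$
We describe a neuron $w\ne\pm x_0$ by a unit vector $\omega\in\mathbb R^d$ and an offset $\xi\in\mathbb R$ through
$$w=\frac{(\omega,-\rho\xi)}{\sqrt{1+\rho^2\xi^2}}.\tag{11}$$

**Lemma 4 (Ridges with an erased center).** *Fix $\beta\geq2$. For all sufficiently small $\lambda$, there are an even measure $\mu_*$ and smooth even functions $f_*,v_*,v_+$ with the following properties, in which $C$ does not depend on $\beta$.*

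1. *$f_*$ vanishes on the cap of radius $\beta^{-2}/4$ around $x_0$, and $\|f_*\|_{C^s}\le C_\beta/\log(1/\lambda)$.*
2. *$|v_*|\le\lambda$ and $v_*\,d\mu_*=\lambda\,d|\mu_*|$. Moreover, $v_*\ge0$ on $\{|\xi|\le2\}$ and $\lambda\|\mu_*\|_{\mathcal M}\le C\beta\mathcal E$.*
3. *$0\le v_+\le\lambda\,\mathbb 1_{\{|\xi|\le1/2\}}$ and $\int v_+\,d\mu_*\ge\beta\mathcal E$.*
4. *$\|f_*-T\mu_*\|^2+\|v_*\|_{H^k}^2+[v_+]^2\le C\mathcal E$, where $[\cdot]$ is taken with $x=x_0$ and $L=1/(\beta\rho)$.*

The proof is in Appendix D.

### 2.3 Uniform-error theorem

**Theorem 5 (Uniform error of weight decay).** *Let $d\ge2$, $1\le s<(d+3)/2$ and*
$$\gamma=\frac{2s-d}{2s+d+2}.$$
*There are constants $C,r_0,\lambda_0>0$ such that the following hold whenever $\lambda$ satisfies (7).*

*(a) For every $f_0\in\mathcal C^s$, with probability at least $1-\lambda^\kappa$, every global minimizer of (1) satisfies*
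$$\|\hat f-f_0\|_\infty\le C\lambda^\gamma\log(1/\lambda).$$

*(b) There is an $f_0\in\mathcal C^s$ that vanishes on the cap $B$ of radius $r_0$ around $x_0$ and for which, with probability at least $1-\lambda^\kappa$, every global minimizer of (1) satisfies*
$$\sup_B|\hat f|\ge\lambda^\gamma\log^{-4}(1/\lambda).$$

*Proof.* We work on the event of Lemma 3 and take $\lambda_0$ small enough that $\|U\|_\infty\le\lambda/2$. Note that $\lambda^\gamma=t^{s-d/2}=\lambda t^{-d-1}$.

*(i) The mass of the neurons in a band.* Fix any $x\in\mathbb S$ and take $L=1/t$. Let $V_L$ be the polynomial approximation operator of Appendix A, and put
$$m_0=m+T^{-1}V_Lf_0,\qquad\mu=\hat\mu-m_0,\qquad q=\hat v-U .$$
By (8),
$$T\mu+T^{-1}q=z+f_0-V_Lf_0 .$$
By (9) and (17), this function has norm at most $Ct^s$, and $\|m_0\|\le Ct^{s-k}$. The Cauchy–Schwarz inequality and (6) then give
$$\lambda\int\eta|m_0|\,dP\le Ct^{2s}.$$
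By (3), $\int\eta q\,d\hat\mu\ge\frac\lambda2\int\eta\,d|\hat\mu|$. Hence (4) yields
$$\lambda\int\eta\,d|\hat\mu|+Q^2\le Ct^{2s}.\tag{12}$$

*(ii) Proof of (a).* Let $\theta$ be the cutoff of Appendix A, and write
$$\tfrac12|b|=\tfrac12|b|\,\theta(b/t)+\varphi .$$
The first term is at most $t\eta$. By Step (i), its integral against $|\mu|$ is at most $Ct^{2s+1}/\lambda=C\lambda^\gamma$.

The function $\varphi$ is a sum of $O(\log(1/t))$ pieces
$$\varphi_r=\tfrac12|b|\big(\theta(b/2r)-\theta(b/r)\big),\qquad r=t,2t,4t,\dots,\quad r\le4 .$$
Each piece is supported on a set of measure $O(r)$, and its derivatives of order $j$ are $O(r^{1-j})$. By (18) and $d\geq2$,
$$[\varphi_r]\le C\big(r^{-d/2}+t^{-1}r^{1-d/2}\big)\le Ct^{-d/2}.$$
Thus (5) and (12) give $|\int\varphi\,d\mu|\le Ct^{s-d/2}\log(1/t)$. Together, the two bounds show that $|T\mu(x)|\le C\lambda^\gamma\log(1/\lambda)$.

Finally,
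$$\hat f(x)-f_0(x)=T\mu(x)+Tm(x)+\hat c\cdot x+(V_Lf_0-f_0)(x).$$
The last three terms are $O(t^{s-1})=O(\lambda^\gamma)$. Since $x$ was arbitrary, (a) follows.

*(iii) Comparison with the complete ridges.* Let $\beta$ be a large constant, to be chosen in Step (iv), and take $f_0=f_*$. This function lies in $\mathcal C^s$ for small $\lambda$. In the rest of the proof, $C$ does not depend on $\beta$, and $o(\cdot)$ refers to $\lambda\to0$ with $\beta$ fixed.

We now take $x=x_0$, $L=1/(\beta\rho)$ and
$$\mu=\hat\mu-\mu_*-m,\qquad q=\hat v-v_*-U .$$
Up to constants, the ratios $\rho/t$ and $t^{2s}/\mathcal E$ are powers of $\log(1/\lambda)$. The present weight $\eta$ is at most $(\beta\rho/t)^2$ times that of Step (i). The factor $\lambda^\kappa$ in (9) and (10) absorbs all these logarithms. With (12) and Property 2 of Lemma 4, we obtain
$$\|z\|^2+\lambda\int\eta|m|\,dP+\|U\|_\infty\int\eta\,d\big(|\hat\mu|+|\mu_*|\big)=o(\mathcal E).\tag{13}$$

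By (8),
$$T\mu+T^{-1}q=z+(f_*-T\mu_*)-T^{-1}v_* .$$
By Property 4, this function has squared norm at most $C\mathcal E$. Also, $\lambda^2L^{d+2}\le\mathcal E$. The right-hand side of (4) is therefore at most $C\mathcal E$.

On the left-hand side, (13) gives
$$\int\eta q\,d\mu=\int\eta\,(\hat v-v_*)\,d\hat\mu+\int\eta\,(v_*-\hat v)\,d\mu_*+o(\mathcal E).$$
Both $(\hat v-v_*)\,d\hat\mu$ and $(v_*-\hat v)\,d\mu_*$ are nonnegative measures, by (3) and Property 2. Consequently,
$$\int\eta\,\big(\lambda\,d|\hat\mu|-v_*\,d\hat\mu\big)+Q^2\le C\mathcal E .$$

Let $\hat\mu=\hat\mu^+-\hat\mu^-$ be the Jordan decomposition. On $\{|\xi|\le2\}$, we have $v_*\ge0$ and $\eta\ge1/2$. It follows that
$$\lambda\,\hat\mu^-\{|\xi|\le2\}\le C\mathcal E .\tag{14}$$
Next, (5) and Property 4 give $|\int v_+\,d\mu|\le C\mathcal E$. Combining this with Property 3 and (13), we get
$$\lambda\,\hat\mu^+\{|\xi|\le\tfrac12\}\ge\int v_+\,d\hat\mu\ge(\beta-C)\,\mathcal E .\tag{15}$$

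*(iv) Proof of (b).* Regard a network as a positively homogeneous function on $\mathbb R^{d+1}$. For $e$ uniform on the unit sphere of $\mathbb R^d$, define
$$\Lambda(f)=\mathbb E_e\,f\big((2\rho e,1)\big)-f(x_0).$$
This functional vanishes on linear functions and on the neurons $\pm x_0$. For the neuron (11), the symmetry of $e$ gives
$$\Lambda\big(x\mapsto\tfrac12|w\cdot x|\big)=\frac{\rho}{2\sqrt{1+\rho^2\xi^2}}\ \mathbb E_e\big(2|\omega\cdot e|-|\xi|\big)_+ .$$
This number lies in $[0,\rho]$ and vanishes for $|\xi|\ge2$. For $|\xi|\le1/2$, it is at least $c_1\rho$, where $c_1>0$ depends only on $d$. By (14) and (15),
$$\Lambda(\hat f)\ge\big(c_1(\beta-C)-C\big)\frac{\rho\,\mathcal E}{\lambda}.$$

We fix $\beta$ so that the factor in parentheses is at least $3$, and set $r_0=\beta^{-2}/4$. For small $\lambda$, we have $|\Lambda(\hat f)|\le3\sup_B|\hat f|$. Therefore
$$\sup_B|\hat f|\ge\beta^{-2}\lambda\rho^{-d-1}=\beta^{-2}\lambda^\gamma\big(\log(1/\lambda)\big)^{-4(d+1)/(2s+d+2)} .$$
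Since $4(d+1)/(2s+d+2)<4$, this proves (b) for small $\lambda_0$. ∎

## 3. Interpretation and discussion

A neuron cannot switch itself off halfway along its kink. Continuing a ridge is free, while ending it takes additional neurons. The trained network therefore continues the ridges of $f_*$ into the empty cap. In the target, these ridges largely cancel one another. At $x_0$, they all meet with the same sign. Noise plays no role in this mechanism, since the theorem includes $\sigma=0$.

### 3.1 Divergence on a fixed target

The target in Theorem 5(b) depends on $\lambda$. This dependence can be removed along a subsequence.

**Corollary 6 (Failure of localization).** *Let $s<d/2$, and let $\lambda_n\to0$ satisfy (7); for instance, $\lambda_n=\lambda_{\rm opt}$. There is a single $f_0\in\mathcal C^s$ that vanishes on $B$ and for which $\sup_B|\hat f|\to\infty$ in probability along a subsequence. For $d\geq3$, this applies to Lipschitz targets.*

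*Proof.* Steps (iii) and (iv) apply to any $f_0\in\mathcal C^s$ of the form $f_*+Tm'+z'$, where $m'$ and $z'$ are even and obey (9). Indeed, it suffices to replace $(m,z)$ by $(m+m',z+z')$.

Let $f_j$ be the function $f_*$ for the parameter $\lambda_{n_j}$, and set $f_0=\sum_jf_j$. We choose the $n_j$ inductively so that three conditions hold, with $\lambda$ and $t$ evaluated at $n_j$:
$$\|f_j\|_{C^s}\le2^{-j},\qquad\Big\|T^{-1}\sum_{i<j}f_i\Big\|\le\lambda^\kappa t^{s-k},\qquad\Big\|\sum_{i>j}f_i\Big\|\le\lambda^\kappa t^s .$$
The first and third can be met because $\|f_*\|_{C^s}\to0$. The second can be met because each $f_i$ is smooth and $\lambda^\kappa t^{s-k}\to\infty$. The lower bound of Theorem 5(b) then holds at every large $n_j$, and $\gamma<0$. ∎

### 3.2 Comparison with local smoothers

One might hope to match the uniform rate of local smoothers by choosing $\lambda$ outside the range (7). The next result rules this out.

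**Corollary 7 (No tuning is minimax).** *Let $\sigma=1$ and $s'=s-\delta/2$. There is $c_2>0$ with the following property. For all large $n$ and every $\lambda>0$, some $f_0\in\mathcal C^s$ is such that, with probability at least $1/2$, every global minimizer satisfies*
$$\|\hat f-f_0\|_\infty\ge c_2\,n^{-s'/(2s'+d)} .$$
*This exceeds $(\log n/n)^{s/(2s+d)}$ by a power of $n$.*

*Proof.* Put $h_n=n^{-1/(2s'+d)}$. The claimed bound is $c_2h_n^{s'}$, and (7) reads $h_n^{s+k}\le\lambda\le\lambda_0$. We may assume that $\lambda_0^\kappa\le1/2$. Within the range (7), Theorem 5(b) and (6) give an error of order at least $h_n^{s-1/2}\log^{-4}n$, which suffices.

Suppose that $\lambda>\lambda_0$, and take $f_0\equiv1$. If $\hat\mu=0$, then $\hat f$ is linear and the error is at least $1$. Otherwise, $|\hat v|$ attains the value $\lambda$, so that
$$2\lambda_0\le\|\hat f-f_0\|_\infty+\sup_w\big|P_n[\varepsilon\,|w\cdot X|]\big| .$$
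The last term tends to zero in probability, by (20) and (21) with $D=1$.

Suppose finally that $\lambda<h_n^{s+k}$, and take $f_0=0$. Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the even polynomials of degree at most $1/h_n$. Then $M\asymp h_n^{-d}$ and $\sum_j\phi_j^2\equiv M$. By the matrix Chernoff bound (Tropp, 2012), the spectrum of the empirical Gram matrix lies in $[\frac12,\frac32]$ with probability tending to one.

Let $g=\sum_jP_n[\varepsilon\phi_j]\,\phi_j$. Given such a design, $2n\|g\|^2$ stochastically dominates a $\chi^2_M$ variable. Hence, with probability tending to one,
$$\|g\|\ge\sqrt{M/(4n)}\asymp h_n^{s'}.$$
On the other hand, (3) gives
$$\|g\|^2-P_n[\hat fg]=P_n[(\varepsilon-\hat f)g]=\langle\hat v,T^{-1}g\rangle\le C\lambda h_n^{-k}\|g\|\le Ch_n^s\|g\| .$$
Since $P_n[\hat fg]\le2\|\hat f\|_\infty\|g\|$, we conclude that $2\|\hat f\|_\infty\ge\|g\|-Ch_n^s$. The claim follows because $s'<s$. ∎

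### 3.3 Link with existing techniques

Lemma 2 is an inequality of Caccioppoli type. Its proof conjugates an operator by a weight, in the manner of Combes and Thomas (1973). Step (iii) uses a dual certificate and the associated Bregman distance, which are standard tools for sparse inverse problems (Burger and Osher, 2004; Candès and Fernandez-Granda, 2014). Here they must be applied within a band, because at $\lambda_{\rm opt}$ the global noise level $h^s$ is much larger than the $L_2$ norm $t^s$ of the spike.

The phenomenon itself has relatives in Fourier analysis. Spherical partial sums violate the localization principle (Bochner, 1936), and thresholded Fourier series may diverge (Körner, 1996).

### 3.4 Scope

Our results concern global minimizers, deterministic choices of $\lambda$, and bias-free networks on the sphere with an unpenalized linear term. We do not treat other input distributions or deeper networks. For $\lambda$ below the range (7), we prove suboptimality but do not find the exact exponent. In particular, we do not exclude that strong undersmoothing restores uniform consistency at a slower rate.

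## 4. Conclusion

We have determined the worst-case uniform error of weight-decayed shallow ReLU networks, up to logarithmic factors. At the tuning that is optimal in mean square, they converge uniformly when the target has more than $d/2$ derivatives, and they can diverge when it has fewer. The large errors can occur where the target is as simple as possible. The local adaptivity of these networks in mean square therefore does not extend to uniform accuracy on a region, in any dimension $d\geq2$.

## Appendices

Appendix A collects the facts that we use from analysis on the sphere. Appendices B, C and D contain the proofs of Lemmas 2, 3 and 4.

### A. Background on spherical harmonics

A general reference is Dai and Xu (2013). Let $u_\ell$ be the component of $u$ of degree $\ell$, and set
$$\|u\|_{H^j}^2=\sum_\ell(1+\ell)^{2j}\|u_\ell\|^2 .$$
For integer $j$, this is equivalent to the usual Sobolev norm. The harmonics of degree $\ell$ form a space of dimension $\asymp(1+\ell)^{d-1}$. Multiplication by a linear function maps it into the degrees $\ell\pm1$.

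**The operator $T$.** This is the cosine transform (Groemer, 1996; Bach, 2017). It multiplies the component of even degree $\ell$ by a number $\tau_\ell$, where
$$\tau_0>0,\qquad\frac{\tau_{\ell+2}}{\tau_\ell}=-\frac{\ell-1}{\ell+d+2}.\tag{16}$$
Hence $|\tau_\ell|\asymp(1+\ell)^{-k}$, and $\|T^{-1}u\|\asymp\|u\|_{H^k}$ for even $u$.

**Polynomial approximation.** Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For $D\ge1$, let
$$V_Du=\sum_\ell\theta\big(\ell/(4D)\big)\,u_\ell .$$
These operators are uniformly bounded on $L_\infty$, and they reproduce the polynomials of degree at most $D$. For $f_0\in\mathcal C^s$,
$$\|f_0-V_Df_0\|_\infty\le CD^{-s},\qquad\|T^{-1}V_Df_0\|\le CD^{k-s}.\tag{17}$$
The first bound is Jackson's theorem (Ragozin, 1971). The second follows from the first by summing over dyadic blocks of degrees, since $s<k$.

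**Functions with small support.** Let $0<r\le4$. Suppose that $u$ is supported on a set of measure $S$, and that its derivatives of each order $i\le\lceil k\rceil$ are bounded by $Kr^{-i}$. Then
$$\|u\|_{H^j}\le CKr^{-j}S^{1/2}\qquad(0\le j\le \lceil k\rceil).\tag{18}$$
This is immediate for integer $j$, and follows for other $j$ from Hölder's inequality.

### B. Proof of Lemma 2

We use complex-valued functions in this proof. Let $A$ multiply the component of degree $\ell$ by $\alpha_\ell$, where $\alpha_\ell=\tau_\ell^{-2}$ for even $\ell$ and $\alpha_\ell=\alpha_{\ell-1}$ for odd $\ell$. By (16),
$$\alpha_\ell\asymp(1+\ell)^{2k},\qquad|\alpha_{\ell+1}-\alpha_\ell|\le C(1+\ell)^{2k-1}.$$
For real even $\varphi\in H^k$, Fubini's theorem gives
$$\int\varphi\,d\mu=\langle T\mu,T^{-1}\varphi\rangle=\langle z,T^{-1}\varphi\rangle-\langle Aq,\varphi\rangle .\tag{19}$$

*(i) A commutator bound.* Let $\Gamma=Ab-bA$. The component of degree $\ell$ of $\Gamma u$ is
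$$\sum_\pm(\alpha_\ell-\alpha_{\ell\pm1})\,(b\,u_{\ell\pm1})_\ell .$$
Since $|b|\le1$, the Cauchy–Schwarz inequality yields
$$|\langle\Gamma u,\varphi\rangle|\le C\min\big(\|u\|_{H^{k-1}}\|\varphi\|_{H^k},\ \|u\|_{H^k}\|\varphi\|_{H^{k-1}}\big).$$

*(ii) A multiplier bound.* Let $\chi=(1+\mathrm iLb)^{-1}$, so that $\eta=|\chi|^2$. Define
$$\|u\|_{j,L}^2=\sum_\ell(L+\ell)^{2j}\|u_\ell\|^2 .$$
For integer $j$, this is equivalent to $\sum_{i\le j}L^{2(j-i)}\|u\|_{H^i}^2$, uniformly in $L$. The derivatives of $\chi$ of order $i$ are $O(L^i)$. The Leibniz rule thus gives $\|\bar\chi u\|_{j,L}\le C\|u\|_{j,L}$ for $j=0$ and $j=\lceil k\rceil$. By interpolation of weighted $\ell_2$ spaces, the same holds for $j=k$.

*(iii) Conjugation.* Put $u=\chi q$ and $Q_0=\|u\|_{k,L}$. Then $q=(1+\mathrm iLb)u$ and $\eta q=\bar\chi u$. Moreover,
$$Aq=(1+\mathrm iLb)Au+\mathrm iL\,\Gamma u .$$
Pairing this identity with $\bar\chi u$, we get
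$$\langle Aq,\eta q\rangle=\langle Au,u\rangle+\mathrm iL\langle\Gamma u,\bar\chi u\rangle .$$
The first term is at least $c_3Q_0^2-L^{2k}\|u\|^2$, for a constant $c_3>0$. By Steps (i) and (ii), the modulus of the second is at most $CL\|u\|_{H^{k-1}}Q_0$.

For every $\epsilon>0$, we have $L(1+\ell)^{k-1}\le\epsilon(L+\ell)^k+C_\epsilon L^k$. This implies that
$$L\|u\|_{H^{k-1}}\le\epsilon Q_0+C_\epsilon L^k\|u\| .$$
Also, $\|u\|^2=\int\eta q^2\,dP\le C\lambda^2/L$, and $2k-1=d+2$. Taking $\epsilon$ small and applying Young's inequality, we obtain
$$\langle Aq,\eta q\rangle\ge\tfrac{c_3}2Q_0^2-C\lambda^2L^{d+2}.$$

*(iv) The two inequalities.* Apply (19) with $\varphi=\eta q$. By Step (ii), $\|T^{-1}(\eta q)\|\le CQ_0$. Hence
$$\int\eta q\,d\mu\le C\|z\|Q_0-\tfrac{c_3}2Q_0^2+C\lambda^2L^{d+2}.$$
This gives (4) with $Q^2=c_3Q_0^2/4$.

For general $\varphi$, the identity in Step (iii) gives
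$$|\langle Aq,\varphi\rangle|\le|\langle Au,(1-\mathrm iLb)\varphi\rangle|+L|\langle\Gamma u,\varphi\rangle|\le C[\varphi]\,\|u\|_{H^k}.$$
Since $\|u\|_{H^k}\le Q_0$, inequality (5) follows from (19). ∎

### C. Proof of Lemma 3

We use Bernstein's inequality and its maximal form (Boucheron et al., 2013). We also use symmetrization, Dudley's entropy bound and the dual Sudakov inequality (Ledoux and Talagrand, 1991). Put $\vartheta=n^{-1/2}\log^2n$.

*(i) The noise.* Let $D\geq 1$ with $D^d\le n$. Let $R_w$ be the result of applying $I-V_D$ to $x\mapsto\frac12|w\cdot x|$. Jackson's theorem and (16) give
$$\|R_w\|_\infty\le CD^{-1},\qquad\|R_w\|^2\le C\sum_{\ell>D}\ell^{\,d-1-2k}\le CD^{-3}.$$
The map $w\mapsto R_w$ is $C$-Lipschitz into $L_\infty$. The kernel $K$ of $V_D$ satisfies $|K|\le CD^d$ and $\|K(x,\cdot)\|^2\le CD^d$, and it is $CD^{d+1}$-Lipschitz.

Define
$$\zeta(x)=P_n[\varepsilon K(x,X)],\qquad U_0(w)=P_n[\varepsilon R_w(X)].$$
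Every $f=c\cdot x+T\mu$ equals $V_Df+\int R_w\,d\mu(w)$. Therefore
$$P_n[\varepsilon f]=\langle\zeta,f\rangle+\int U_0\,d\mu .\tag{20}$$
The maximal Bernstein inequality on an $n^{-3}$-net of $\mathbb S$ gives
$$\mathbb E\|\zeta\|_\infty\le CD^{d/2}\vartheta,\qquad\mathbb E\|U_0\|_\infty\le CD^{-3/2}\vartheta .\tag{21}$$

From here on, we take
$$D=h^{-1-2\delta},\qquad r=h^{s-(d+3)\delta}.$$
Condition (7) says that $n\ge h^{-(2s+d-\delta)}$. For small $\delta$ and $h$, it implies $D^d\le n$ and $\vartheta\le h^{s+d/2-\delta}$. By Markov's inequality, with probability at least $1-Ch^\delta$,
$$\|\zeta\|_\infty\le h^\delta r,\qquad\|U_0\|_\infty\le h^\delta\lambda .\tag{22}$$

*(ii) The design.* This step follows the chaining argument of Rudelson and Vershynin (2008). Consider the convex symmetric class
$$G=\big\{g=af_0+c\cdot x+T\mu:\ |a|\le1,\ \|g\|\le r,\ \lambda\|\mu\|_{\mathcal M}\le r^2\big\},$$
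and let $\Delta=\sup_{g\in G}|(P_n-P)g^2|$. Put
$$H=D^{d/2}r+\frac{r^2}{\lambda D}\le2r\,h^{-(d+1)/2-(d+1)\delta}.$$
Every $g\in G$ decomposes as
$$g=V_Dg+\int R_w\,d\mu(w)+a(f_0-V_Df_0),$$
and each of the three terms is bounded by $CH$. We cover them at radius $uH$ in the norm $\max_i|g(X_i)|$, for $1/n\le u\le C$.

- The first term lies in a Euclidean ball on which every evaluation functional is at most $CH$. By the dual Sudakov inequality, its entropy is at most $Cu^{-2}\log n$.
- After discretizing $w$ on the net, the second term lies in the convex hull of $n^{O(1)}$ functions bounded by $CH$. By Hoeffding's inequality, it is approximated at the data by an average of $Cu^{-2}\log n$ of them. Its entropy is thus at most $Cu^{-2}\log^2n$.
- The third term ranges over a segment.

Let $\hat r^2=\sup_GP_ng^2$, so that $\hat r^2\le r^2+\Delta$. Given the design, the process $n^{-1}\sum_i\pm g(X_i)^2$ with independent random signs is sub-Gaussian for the metric
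$$2\hat r\,n^{-1/2}\max_i|g(X_i)-g'(X_i)| .$$
Symmetrization and Dudley's bound, truncated at $u=1/n$, give
$$\mathbb E\Delta\le C\vartheta H\,\big(r^2+\mathbb E\Delta\big)^{1/2}.$$
Since $s\geq 1$, it follows that
$$\mathbb E\Delta\le C\big(\vartheta Hr+\vartheta^2H^2\big)\le Ch^{1/2-(d+2)\delta}r^2 .$$
For small $\delta$, Markov's inequality gives $\Delta\le h^{1/3}r^2$ with probability at least $1-Ch^\delta$. By polarization, we then have
$$|(P_n-P)(gg')|\le2h^{1/3}r^2\qquad(g,g'\in G).\tag{23}$$

The rest of the proof is deterministic, given (22) and (23).

*(iii) The global error.* Let $f^\circ=V_{1/h}f_0$ and $\mu^\circ=T^{-1}f^\circ$. By (17),
$$\|f^\circ-f_0\|_\infty^2+\lambda\|\mu^\circ\|_{\mathcal M}\le Ch^{2s}=o(r^2).$$
Suppose that $\max(\|\hat f-f_0\|^2,\lambda\|\hat\mu\|_{\mathcal M})>r^2$. Then this maximum equals $r^2$ at some point $(f,\mu)$ of the segment from $(f^\circ,\mu^\circ)$ to $(\hat f,\hat\mu)$. By convexity, the cost (2) at that point is at most the cost at $(f^\circ,\mu^\circ)$. In other words,
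$$\tfrac12P_n(f-f_0)^2+\lambda\|\mu\|_{\mathcal M}\le Ch^{2s}+P_n[\varepsilon(f-f^\circ)].$$
By (23), the left-hand side is at least $(\frac12-o(1))r^2$. By (20) and (22), the right-hand side is $o(r^2)$. This contradiction shows that $\hat g=f_0-\hat f$ belongs to $G$.

In particular, $\|\hat g\|\le r$. The odd part of $\hat g$ is $-\hat c\cdot x$, so that $|\hat c|\le Cr$.

*(iv) The equation.* Let
$$Z(w)=\tfrac12(P_n-P)\big[\hat g(X)\,|w\cdot X|\big].$$
We apply (23) to $\hat g$ and a suitable multiple of $T\mu$. For every even measure $\mu$, this gives
$$\Big|\int Z\,d\mu\Big|\le2h^{1/3}\big(r\|T\mu\|+\lambda\|\mu\|_{\mathcal M}\big).$$
The right-hand side is the support function of the set
$$\big\{Tz+U_1:\ z,U_1\text{ even},\ \|z\|\le2h^{1/3}r,\ \|U_1\|_\infty\le2h^{1/3}\lambda\big\}$$
in the space of even continuous functions. This set is convex. It is also closed, because $T$ maps closed balls of $L_2$ to compact sets. By the Hahn–Banach theorem, it contains $Z$.

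We write $Z=Tz+U_1$ accordingly. With (20), we obtain
$$\hat v=T\hat g+T\zeta+Tz+U_0+U_1 .$$
This is (8), with $U=U_0+U_1$ and with $m$ equal to $T^{-1}$ of the even part of $\zeta$.

It remains to compare exponents. We have
$$\|z\|\le2h^{s+1/3-(d+3)\delta},\qquad\|m\|\le CD^k\|\zeta\|\le Ch^{s-k-(2d+5)\delta},$$
$$\|U\|_\infty\le(h^\delta+2h^{1/3})\lambda,\qquad\|Tm\|_\infty+|\hat c|\le Cr .$$
Recall that $t=h^{1+1/(2s+d+2)}$. Our assumptions give $s-k<0$ and $s/(2s+d+2)\le5/18<1/3$. Together with (6), this proves (9) and (10) once $\delta$, and then $\kappa$ and $\lambda_0$, are small enough. ∎

### D. Proof of Lemma 4

*(i) The profile.* Let $\phi$ be a smooth even probability density supported in $[-\frac14,\frac14]$. Define
$$p(\xi)=\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}\phi(\xi-4i),\qquad u(\xi)=\sum_{i=-d}^d(-1)^i\,\theta(\xi-4i).$$
Both functions are even, $|u|\le1$, and $up=|p|$. Since $p$ is a finite difference of order $2d$, its moments of order less than $2d$ vanish.

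The smoothed linear spline $\Psi=\frac12|\cdot|*p$ is therefore compactly supported, and $\Psi''=p$. The moments of order at most $2d-3$ of $\Psi$ and of all its derivatives vanish.

*(ii) The measure and the certificates.* Let
$$N=\lceil\beta^{-2}\rho^{1-d}\rceil,\qquad a=\beta\lambda\rho^{-3}.$$
For small $\lambda$, we have $\mathcal E\le\lambda^2N\rho^{-3}\le2\mathcal E$.

Take unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^d$, to be chosen in Step (iii). For each $j$, push the measure $a\sqrt{1+\rho^2\xi^2}\,p(\xi)\,d\xi$ forward by (11) with $\omega=\omega_j$. Let $\mu_*$ be the even part of the sum of these measures. Writing $y=(x_1,\dots,x_d)/x_{d+1}$, we have
$$T\mu_*(x)=a\rho\,|x_{d+1}|\,F(y),\qquad F(y)=\sum_{j=1}^N\Psi(\omega_j\cdot y/\rho).$$

Mollify, at radius $\rho$, the indicator of the $\rho$-neighborhood of $\{\pm\omega_j\}$. This gives an even function $\Omega$ with values in $[0,1]$ that equals $1$ at each $\pm\omega_j$. Its derivatives of order $i$ are $O(\rho^{-i})$, and its support has measure $O(N\rho^{d-1})$. Set
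$$v_*=\lambda\,\Omega(\omega)\,u(\xi),\qquad v_+=\lambda\,\Omega(\omega)\,\theta(\xi).$$
These functions are even, because $-w$ has coordinates $(-\omega,-\xi)$.

Properties 2 and 3 follow from $up=|p|$ and $\beta\mathcal E\le\lambda aN\le2\beta\mathcal E$. Both $v_*$ and $v_+$ are supported on a set of measure $O(N\rho^d)$, on which $|b|=O(\rho)$. Since $L\rho\le1$, the bound (18) gives
$$\|v_*\|_{H^k}^2+[v_+]^2\le C\lambda^2\rho^{-2k}N\rho^d\le C\mathcal E .$$

*(iii) The directions.* Draw the $\omega_j$ independently and uniformly. For every multi-index $\nu$ with $|\nu|\le\lceil s\rceil$, we claim that
$$\big|\mathbb E\,\omega^\nu\Psi^{(|\nu|)}(\omega\cdot y/\rho)\big|\le C\min(1,\rho/|y|)^{2d-1},\tag{24}$$
$$\mathbb E\,\Psi^{(|\nu|)}(\omega\cdot y/\rho)^2\le C\min(1,\rho/|y|).\tag{25}$$

We may assume that $|y|/\rho$ is large. The variable $\varsigma=\omega\cdot y/|y|$ has a density proportional to $(1-\varsigma^2)^{(d-3)/2}$, which is smooth near $0$. Only the values $|\varsigma|\le C\rho/|y|$ contribute, which gives (25).

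The conditional mean of $\omega^\nu$ given $\varsigma$ is a polynomial of degree at most $|\nu|$ that is bounded by $1$ on $[-1,1]$. We expand its product with the density to order $2d-3$ at $0$. The vanishing moments remove the Taylor polynomial, and the remainder gives (24).

Let $\Theta$ be a smooth function of $|y|$ with values in $[0,1]$. We require that it equal $1$ for $\beta^{-2}\le|y|\le\beta^2$ and vanish outside $\beta^{-2}/2\le|y|\le2\beta^2$. Define
$$f_*=\Theta\,T\mu_* .$$
This function is smooth and even, and it vanishes on the required cap.

By independence, (24) and (25),
$$\mathbb E F(y)^2\le CN\rho/|y|+CN^2\min(1,\rho/|y|)^{4d-2}.$$
Under $P$, the variable $y$ has a bounded density on $\mathbb R^d$. Since $d\ge2$, the integral of $1/|y|$ over $\{\Theta<1\}$ is $O(\beta^{-2})$. Consequently,
$$\mathbb E\|f_*-T\mu_*\|^2\le Ca^2\rho^2\big(N\rho\beta^{-2}+N^2\rho^d\big)\le C\mathcal E .$$
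By Markov's inequality, Property 4 holds with probability at least $3/4$.

*(iv) The Hölder norm.* On the support of $\Theta$, the quantity $\rho^{|\nu|}\partial^\nu F(y)$ is a sum of $N$ independent bounded variables. By (24) and (25), its mean is $O_\beta(1)$ and its variance is $O_\beta(\rho^{2-d})$. As a function of $y$, it is $O(\rho^{-d})$-Lipschitz.

We apply Bernstein's inequality and a union bound over a $\rho^d$-net. With probability at least $3/4$, this gives
$$|\partial^\nu F|\le C_\beta\,\rho^{1-d/2-|\nu|}\log(1/\rho)\qquad(|\nu|\le\lceil s\rceil)$$
on the support of $\Theta$. The derivatives of $f_*$ of order $i\le\lceil s\rceil$ are then at most $C_\beta\lambda\rho^{-1-d/2-i}\log(1/\rho)$. Interpolating between consecutive orders, we get
$$\|f_*\|_{C^s}\le C_\beta\,\lambda\rho^{-(2s+d+2)/2}\log(1/\rho)\le\frac{C_\beta}{\log(1/\lambda)} .$$

The events of Steps (iii) and (iv) intersect. Any choice of directions in their intersection satisfies Properties 1–4. ∎
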